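# When Is Replay Safe? A Sharp Threshold for Least Square Policy Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least Square Policy Distillation (LSPD) regresses a student's log-probabilities on a teacher's, which lets it train from a replay buffer. Its guarantee assumes that the teacher's log-probabilities are unbiased for those of a target policy. A teacher that outputs probability vectors satisfies this only when it has no noise. Otherwise its mean log-probabilities fall short by a *Jensen gap* $c>0$. The gap cancels from the on-policy gradient, and we determine what it does under replay. For tabular students and exact minimization there is an explicit threshold $c_\star(q)\sim\frac12\sqrt q\log(1/q)$, where $q$ is the smallest target probability. Reverse-KL regret is almost surely logarithmic below the threshold, with an exact constant, and linear above it. Optimism does not prevent the failure. With $V$ tokens and $\log^2V/V\lesssim c\le1$, the worst-case regret per round is $\Theta(c^{3/2}\sqrt V)$. The analysis covers every sampled-token loss that reproduces the on-policy gradient. Finally, a centered variant attains logarithmic regret for general policy classes with unknown gaps.

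## 1 Introduction

In on-policy distillation (OPD), a student generates responses and a teacher scores the generated tokens (Agarwal et al., 2024; Lu and Thinking Machines Lab, 2025). Fresh rollouts are expensive. Li et al. (2026) therefore proposed LSPD, which minimizes the squared difference between student and teacher log-probabilities, and its variant LSPD-RB, which does so over all past rollouts. They prove logarithmic regret for an optimistic idealization, assuming conditionally unbiased teacher log-probabilities.

A teacher looks random to a student whenever it uses information that the student lacks. The mean of its log-probabilities is then the logarithm of a vector of total mass $e^{-c}<1$. Least squares asks the student to fit this vector, but the student has total mass one. We ask where the missing mass goes, and whether replaying the resulting mistakes corrects them.

The cheapest place for the mass is a token that is rare in the buffer. The student then samples that token, which makes it a more expensive place in later rounds. We find when this feedback restores the target. Our contributions are as follows.

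- **A phase diagram for replay.** Every sampled-token loss with the OPD gradient is the LSPD loss with its target shifted by a constant $\kappa$. Under replay, regret is linear when $c-\kappa>c_\star$, logarithmic when $-1<c-\kappa<c_\star$, and polynomial with an explicit exponent when $c-\kappa<-1$. With 150,000 tokens, $c_\star<0.021$ for every target.
- **The size of the failure.** Where the best student has reverse KL $c$, LSPD-RB can be worse by a factor of order $\sqrt{cV}$, and this order is tight. It can permanently give probability $c/2$ to a set of tokens that every teacher gives at most $V^{-5}$.
- **A repair.** Centering the prediction under the stored sampling distribution restores logarithmic regret for general finite policy classes. The gaps may be arbitrary bounded quantities and need not be modeled.

## 2 Related Works

**Theory of Reverse-KL Distillation.** The guarantee of Li et al. (2026) builds on Zhao et al. (2025) and covers $c=0$. Sriraman et al. (2026) study mixture-corrupted teachers. Di et al. (2026) identify the normalized geometric mean as the reverse-KL target for several teachers and learn it with logarithmic regret. Their tabular algorithm averages unnormalized scores and normalizes afterwards, whereas LSPD imposes normalization inside the regression. Liu et al. (2026) show that refitting on past rollouts can fail under misspecification because the *prefixes* come from the wrong policy. The failure studied here already occurs at horizon one, where there is no prefix mismatch.

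**Off-Policy Regression on Log-Probabilities.** Yu et al. (2026) note that a fixed teacher is stationary for the squared log-ratio under any sampler. Wang et al. (2026) show that a wrong log-partition constant leaves the target stationary on policy. Xu et al. (2026) solve a regression step with an inexact constant through the Lambert function, and Sakhi et al. (2026) relate the resulting multiplier to pessimism. Arnal et al. (2025) find a phase transition in the baseline of REINFORCE with a fixed sampler. The stationarity equation in Lemma 1, and the idea that a constant offset matters off policy, come from this line of work. To our knowledge, the threshold and regret rates for a student that fills its own buffer are new.

**Urns and Centering.** Our local analysis follows the pattern of urn and stochastic approximation theory, including its transition at drift $1/2$ (Freedman, 1965; Pelletier, 1998). Centering is borrowed from semiparametric bandits (Krishnamurthy et al., 2018). It is related to the log-variance loss (Richter et al., 2020) and to profiling out an intercept (Zhang, 2026).

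## 3 Preliminaries

A response has $T$ tokens from a vocabulary of size $V\ge2$. A prefix $x$ consists of a query and fewer than $T$ tokens. In round $k$, a query is drawn independently from a fixed distribution and the student $\pi_k$ generates a response. We use the regret of Li et al. (2026):
$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathbb E_{\pi_k}\sum_{t=1}^T\mathrm{KL}\big(\pi_k(\cdot|x_t)\,\|\,\pi^*(\cdot|x_t)\big).$$

**Assumption 1 (Normalized random teacher).** There are finitely many queries, each of positive probability. At every visit to $x$, a probability vector $Q$ is drawn from a law depending only on $x$, independently of the past and of the student's token $y$. The student observes $\log Q(y)$. All entries of $Q$ are at least $e^{-L}$ for some finite $L$.

**The Jensen Gap.** Let $m(x,y)$ and $\sigma^2(x,y)$ be the mean and variance of $\log Q(y)$. Define
$$c(x)=-\log\sum_y e^{m(x,y)},\qquad \pi^*(y|x)=e^{m(x,y)+c(x)}.$$
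At each prefix,
$$\mathbb E\,\mathrm{KL}(\pi\|Q)=\mathrm{KL}(\pi\|\pi^*)+c.\tag{1}$$
Thus $\pi^*$ is the target of token-level OPD, and $c$ is the loss that no student can remove. If $Q$ comes from adding mean-zero noise to the logits of a clean teacher, then $\pi^*$ is that teacher. For $T=1$, the model also covers a deterministic teacher whose student sees only a summary of the query.

**Proposition 1.** *For independent teacher draws $Q,Q'$, we have $c\ge\mathbb E\big[1-\sum_y\sqrt{Q(y)Q'(y)}\big]$. Hence $c=0$ if and only if $Q$ is deterministic.*

*Proof.* Jensen's inequality gives $e^{m(x,y)}\le(\mathbb E\sqrt{Q(y)})^2$. Sum over $y$ and use $c\ge1-e^{-c}$. The bracket is a squared Hellinger distance, so its mean vanishes only for deterministic $Q$. Conversely, deterministic $Q$ gives $c=0$. ∎

The unbiasedness assumption of Li et al. says that $c=0$. It is meaningful for unnormalized noisy scores, but it excludes every teacher in Assumption 1 that has any noise.

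## 4 Methodology and Analysis

### 4.1 Sampled-Token Extensions of OPD

**Proposition 2.** *Let $V\ge3$, and let $\ell(a,b)$, defined for $a,b<0$, be differentiable in $a$. Suppose that for all positive distributions $\pi,Q$,*
$$\sum_y\pi(y)\,\nabla\ell\big(\log\pi(y),\log Q(y)\big)=2\nabla\,\mathrm{KL}(\pi\|Q),$$
*with gradients taken in the logits of $\pi$. Then $\ell(a,b)=(a-b-\kappa)^2+f(b)$ for a constant $\kappa$ and a function $f$. Every loss of this form has the property.*

*Proof.* Put $h(a,b)=\partial_a\ell(a,b)-2(a-b)$. The logit gradient of $\log\pi(y)$ is $\mathbf 1_y-\pi$. The condition therefore says exactly that $h(\log\pi(y),\log Q(y))$ does not depend on $y$. So $h(a,b)=h(a',b')$ whenever $e^a+e^{a'}<1$ and $e^b+e^{b'}<1$. Any two points are both related in this way to a sufficiently negative third point. Hence $h$ is constant, and integration finishes the proof. ∎

It suffices, then, to analyze one family of algorithms.

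> **Algorithm 1: LSPD-RB with shift $\kappa$**
>
> Start the buffer with one observation for each prefix–token pair. For $k=1,2,\dots$:
> 1. Let $\pi_k$ minimize $\sum_{\text{buffer}}(\log\pi(y|x)-\log Q(y)-\kappa)^2$ over all tabular policies, breaking ties arbitrarily.
> 2. Generate a response from $\pi_k$ and add its observations to the buffer.

The case $\kappa=0$ is the quadratic part of the LSPD-RB objective.

### 4.2 What the Gap Does under Replay

Fix a prefix and put $\gamma=c-\kappa$. If the buffer has token frequencies $\mu$, the population loss is
$$\mathbb E_\mu\log^2\frac{\pi}{\pi^*}+2\gamma\,\mathbb E_\mu\log\pi+\text{const}.$$
For $\gamma>0$, the second term rewards the student for making its own buffer *unlikely*. The gradient of this term vanishes at $\pi=\mu$, so OPD never sees it.

At $\mu=\pi^*$, the loss of $\pi$ exceeds that of $\pi^*$ by
$$\mathbb E_{\pi^*}\log^2\frac{\pi}{\pi^*}-2\gamma\,\mathrm{KL}(\pi^*\|\pi).\tag{2}$$
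Lemma 2 shows that the first deviation to become profitable inflates the rarest token. If that token has probability $q$, this happens when $\gamma$ passes
$$c_\star(q)=\inf_{q<s<1}\ \frac{q\log^2\frac sq+(1-q)\log^2\frac{1-s}{1-q}}{2\left[q\log\frac qs+(1-q)\log\frac{1-q}{1-s}\right]}.\tag{3}$$

### 4.3 Centered Least Square Policy Distillation

For a general class $\Pi$, we remove the gap by centering. Write $r_\pi=\log(\pi/\pi^{\rm ref})$ for a reference policy $\pi^{\rm ref}$. A record $j$ stores the prefix $x_j$, the token $y_j$, and the distribution $\nu_j$ from which $y_j$ was drawn. Its regression target $o_j$ is the observed log-probability minus $\log\pi^{\rm ref}(y_j|x_j)$. Define
$$f_\pi(j)=r_\pi(x_j,y_j)-\mathbb E_{y\sim\nu_j}\,r_\pi(x_j,y).$$

> **Algorithm 2: Centered LSPD**
>
> Set $\mathcal C_0=\Pi$. For $k=1,\dots,K$:
> 1. Generate a response from $\pi_k(y|x)\propto\max_{\pi\in\mathcal C_{k-1}}\pi(y|x)$ and store its records.
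> 2. Fit $\hat\pi_k\in\arg\min_{\pi\in\Pi}\sum_j(f_\pi(j)-o_j)^2$ on all records.
> 3. Set $\mathcal C_k=\{\pi\in\Pi:\sum_j(f_\pi(j)-f_{\hat\pi_k}(j))^2\le\beta^2\}$.

With $r_\pi$ in place of $f_\pi$, this is the optimistic algorithm of Li et al. for the reward class $\{r_\pi:\pi\in\Pi\}$, up to the choice of radius.

## 5 Theoretical Analysis

Proofs are in Appendix A. Let $\gamma(x)=c(x)-\kappa$ and $q(x)=\min_y\pi^*(y|x)$.

**Theorem 1 (Phase diagram).** *Under Assumption 1, Algorithm 1 satisfies the following almost surely.*

1. *If $\gamma(x)>c_\star(q(x))$ for some $x$, then $\liminf_K\mathrm{Regret}(K)/K>0$.*
2. *If $-1<\gamma(x)<c_\star(q(x))$ for all $x$, then*
$$\lim_{K\to\infty}\frac{\mathrm{Regret}(K)}{\log K}=\sum_{x,y}\big(1-\pi^*(y|x)\big)\,\frac{\sigma^2(x,y)+\gamma(x)^2}{2\,(1-\gamma(x)^2)}.$$
3. *If $\gamma(x)<c_\star(q(x))$ for all $x$ and $\Gamma=-\min_x\gamma(x)>1$, then $\mathrm{Regret}(K)=\Theta\big(K^{(\Gamma-1)/(\Gamma+1)}\big)$, with random constants.*

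*Moreover, $0<c_\star(q)\le1$, and $c_\star(q)=(\frac12+o(1))\sqrt q\log(1/q)$ as $q\to0$.*

**Remark 1.** Since $q\le1/V$, the unshifted loss tolerates a gap of only $O(\log V/\sqrt V)$. Taking $s=0.02$ in (3) gives $c_\star<0.021$ whenever $V\ge150{,}000$. If all gaps are at most $\bar c<1$, the shift $\kappa=\bar c$ gives logarithmic regret for every vocabulary. No single shift works for all teachers.

**Theorem 2 (Worst-case loss).** *Take one query, $T=1$ and $\kappa=0$. For every teacher with gap $c$, almost surely*
$$\limsup_K\mathrm{Regret}(K)/K\le2c^{3/2}\sqrt V.$$
*There is an absolute constant $C$ such that, if $V\ge3$ and $C\log^2V/V\le c\le1$, some pair of equally likely teachers with gap $c$ has, almost surely,*
$$\liminf_K\mathrm{Regret}(K)/K\ge c^{3/2}\sqrt V/50.$$
*In this example, every sufficiently late student gives probability at least $c/2$ to a fixed set that both teachers give probability at most $V^{-5}$.*

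By (1), the worst-case long-run approximation ratio in this range is $\Theta(\sqrt{cV})$.

**Proposition 3 (Optimism does not help).** *Take one query, $T=1$ and $c>c_\star(q)$. There are a two-element class $\Pi\ni\pi^*$ and $a>0$ with the following property. The optimistic algorithm of Li et al., run on $\{r_\pi:\pi\in\Pi\}$ with any radius $\beta^2=o(K)$, has $\mathrm{Regret}(K)\ge aK$ with probability tending to one.*

For the repair we allow any set of queries.

**Assumption 2 (Teacher with offsets).** The class $\Pi$ is finite, contains $\pi^*$, and satisfies $|r_\pi|\le B$. Each observed log-probability is $\log\pi^*(y_j|x_j)-c_j+\epsilon_j$. The offset $c_j\in[-\bar c,\bar c]$ is determined before $y_j$ is drawn. Given the history and $y_j$, the noise $\epsilon_j$ is mean-zero and $\sigma$-sub-Gaussian.

For a record $j$ of round $k$, let
$$U_j^2=\max_{\pi,\pi'\in\Pi}\frac{(f_\pi(j)-f_{\pi'}(j))^2}{1+\sum_{i\text{ in rounds}<k}(f_\pi(i)-f_{\pi'}(i))^2}.$$
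Let $\bar d_E$ be the supremum of $\sum_j\min\{1,U_j^2\}$ over all sequences of $K$ rollouts and sampling distributions. It is the centered version of the eluder complexity of Li et al.

**Theorem 3 (Logarithmic regret with unknown gaps).** *Under Assumption 2, put $G=1+B+\bar c+\sigma$ and $\beta^2=72G^2\log(2|\Pi|KT)$. Then Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Regret}(K)\le40G\beta^2\bar d_E+B.$$

**Remark 2.** Consider policies $\pi_v\propto\pi^{\rm ref}e^{v^\top\phi}$ in dimension $d$, with $\|\phi\|\le1$ and $\|v\|\le B/2$. Centering cancels the log-partition function, so $f_{\pi_v}$ is linear in $v$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11), applied at each position, gives $\bar d_E\le2Td\log(1+4B^2K/d)$.

**Remark 3 (Scope).** These results concern exact minimization, as does the theory of Li et al. For $c_\star<\gamma<1$, the target is still a strict local minimizer of (2), so a warm-started gradient method need not find the bad solution. We make no claim about their experiments. Appendix A.8 discusses their Huber penalty and entropy bonus. We leave $\gamma=c_\star$ open, and at $\gamma=-1$ we prove only the bound $K^{o(1)}$.

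## 6 Conclusion

A constant offset in the teacher's log-probabilities has no effect on the OPD gradient, but it decides whether least squares with replay converges. Every normalized random teacher produces such an offset, with the harmful sign, and the tolerated offset vanishes as the vocabulary grows. A shift repairs the tabular algorithm when all gaps are below one. Centering repairs the optimistic algorithm for arbitrary bounded gaps.

## Appendix A: Theoretical Analysis and Proofs

We use three standard almost-sure facts about martingales (see Hall and Heyde, 1980).

- **(M1)** A martingale with bounded increments is $O(\omega_n)$, where $\omega_n=\sqrt{n\log\log n}$.
- **(M2)** A martingale whose increments are bounded by a predictable sequence $b_i$ is $o(\sum_{i\le n}b_i^2)+O(1)$.
- **(M3)** For adapted, uniformly bounded $X_i\ge0$, the series $\sum X_i$ and $\sum\mathbb E[X_i|\mathcal F_{i-1}]$ converge or diverge together. If they diverge, the ratio of their partial sums tends to one.

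### A.1 Setup and the Threshold

The objective of Algorithm 1 separates over prefixes. We first fix one prefix and measure time by the number $n\ge V$ of observations stored there.

Write $p=\pi^*(\cdot|x)$, $q=\min p$ and $g=e^{m+\kappa}=e^{-\gamma}p$. Let $N_n(y)$ be the token counts and $\mu_n=N_n/n$. Let $\hat m_n(y)$ be the empirical mean log-probability, and put $\hat g_n=e^{\hat m_n+\kappa}$. The next token $y_{n+1}$ is drawn from a minimizer $\nu_n$ of $\mathcal L(\cdot\,;\mu_n,\hat g_n)$, where
$$\mathcal L(\pi;\mu,g)=\sum_y\mu(y)\log^2\frac{\pi(y)}{g(y)}.$$
Finally, let $A_n=\sum_{V\le i<n}\nu_i$, so that $N_n-A_n$ is a martingale.

**Lemma 1 (Structure of the fit).** *Let $\mu$ be a positive distribution, $g$ any positive vector, and $\gamma=-\log\sum_yg(y)$. A minimizer $\pi$ of $\mathcal L(\cdot\,;\mu,g)$ exists. For every minimizer, $u=\log(\pi/g)$ and $\lambda=\mathbb E_\mu u$ satisfy:*

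- *(a) $\mu(y)u(y)=\lambda\pi(y)$ for all $y$;*
- *(b) every $u(y)$ has the sign of $\gamma$;*
- *(c) $\lambda^2\le\mathbb E_\mu u^2\le\gamma^2$;*
- *(d) $\pi(y)\ge\min\{2\mu(y),\,e^{-2|\gamma|}g(y)\}$.*

*Proof.* The loss diverges at the boundary of the simplex, so a minimizer exists and is interior. Part (a) is the Lagrange condition, with $\lambda$ identified by summing over $y$. It shows that all $u(y)$ have the same sign, and $\sum ge^u=e^\gamma\sum g$ then gives (b). Comparison with the feasible choice $u\equiv\gamma$ gives (c). If $\pi(y)<e^{-2|\gamma|}g(y)$, then $|u(y)|>2|\lambda|$, and (a) gives (d). ∎

**Lemma 2 (The rarest token sets the threshold).**
$$\inf_{\pi\ne p}\frac{\mathbb E_p\log^2(\pi/p)}{2\,\mathrm{KL}(p\|\pi)}=c_\star(q).$$
*Moreover, $0<c_\star(q)\le1$ and $c_\star(q)\sim\frac12\sqrt q\log(1/q)$ as $q\to0$.*

*Proof.* Let $\pi_s$ raise a rarest token from $q$ to $s$ and scale the other tokens proportionally. Its ratio $R(s)$ is the expression in (3). This proves "$\le$".

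For the converse, let $0<\gamma<c_\star(q)$ and let $\pi$ minimize $\mathcal L(\cdot\,;p,e^{-\gamma}p)$. By (2), it suffices to show that $\pi=p$. By Lemma 1, $u>0$ and $ue^{-u}$ is constant across tokens. If $\pi\ne p$, then $u$ takes exactly two values $a<1<b$. Let $q'\ge q$ be the $p$-mass of $\{u=b\}$.

Put $h(t)=\log^2t$. The function $u\mapsto h'(e^u)=2ue^{-u}$ is unimodal and has equal values at $a$ and $b$. Hence, for $t\ge e^b$, the chord slope of $h$ over $[e^a,t]$ is at most its chord slope over $[e^a,e^b]$.

Choose $t\ge e^b$ with $q(t-e^a)=q'(e^b-e^a)$. Replace $u$ by $\log t$ on the rarest token and by $a$ elsewhere. This preserves total mass and produces some $\pi_s$ with $s>q$. Its loss is
$$a^2+q(h(t)-a^2)\le a^2+q'(b^2-a^2)\le\gamma^2.$$
But (2) and $\gamma<R(s)$ show that the loss of $\pi_s$ exceeds $\gamma^2$, a contradiction.

For the estimates, now write $a=\log(s/q)$ and $t=\log\frac{1-q}{1-s}$. Then
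$$R(s)\ge\frac{qa^2+(1-q)t^2}{2(1-q)t}\ge a\sqrt q.$$
With $\Delta=\log(\pi_s/p)\le a$, we also have $\mathrm{KL}(p\|\pi_s)=\mathbb E_p[e^\Delta-1-\Delta]\le\frac12e^a\mathbb E_p\Delta^2$. Therefore
$$c_\star(q)\ge\min_{a\ge0}\max\{a\sqrt q,e^{-a}\}.$$
This bound is positive and asymptotic to $\frac12\sqrt q\log(1/q)$. The choice $s=\frac12\sqrt q\log(1/q)$ gives the matching upper bound, and $s\downarrow q$ gives $c_\star\le1$. ∎

### A.2 Global Convergence below the Threshold

For $\gamma>0$ the fit is a nonconvex problem and can jump as the buffer changes. The next lemma shows that the threshold, although defined only at $\mu=p$, controls the fit at every buffer.

**Lemma 3 (The most oversampled token is corrected).** *Let $\gamma<c_\star(q)$, let $\mu\ne p$ be a positive distribution, and let $z$ maximize $\rho=\mu/p$. Every minimizer $\pi$ of $\mathcal L(\cdot\,;\mu,e^{-\gamma}p)$ has $\pi(z)<\mu(z)$.*

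*Proof.* Note that $p(z)<\mu(z)$. If $\gamma=0$, then $\pi=p$ and we are done.

If $\gamma<0$, Lemma 1 shows that $v=-u$ is positive and that $ve^v$ is proportional to $1/\rho$. So $v$ is nonconstant and smallest at $z$. Hence $\pi(z)/\mu(z)=v(z)/\mathbb E_\mu v<1$.

Let $\gamma>0$. We show that $u(z)\le\gamma$, which means $\pi(z)\le p(z)$. Suppose instead that $u(z)>\gamma$, and consider
$$F(w)=p(z)(e^w-e^{u(z)})+\sum_{y\ne z}p(y)(e^w-e^{u(y)})_+.$$
We have $F(0)<0$ because $u>0$. We have $F(\gamma)\ge0$ because $\mathbb E_pe^u=e^\gamma$. Choose $w\in(0,\gamma]$ with $F(w)=0$.

Let $S=\{z\}\cup\{y:u(y)<w\}$ and $\delta=(u-w)\mathbf 1_S$. The equation $F(w)=0$ says that both $\pi'=\pi e^{-\delta}$ and $pe^\delta$ are distributions. On $S\setminus\{z\}$ we have $u^2-w^2<0$ and $\rho\le\rho(z)$. Consequently,
$$\begin{aligned}\mathcal L(\pi)-\mathcal L(\pi')&=\sum_{y\in S}\rho(y)p(y)(u(y)^2-w^2)\\&\ge\rho(z)\sum_{y\in S}p(y)(u(y)^2-w^2)\\&=\rho(z)\big[\mathbb E_p\delta^2-2w\,\mathrm{KL}(p\|pe^\delta)\big].\end{aligned}$$
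The last line is positive by Lemma 2, since $\delta\ne0$ and $w<c_\star(q)$. This contradicts minimality. ∎

**Lemma 4 (Convergence).** *For every $\gamma$, almost surely $N_n(y)/A_n(y)\to1$ and $\liminf\mu_n(y)>0$ for all $y$, and $\hat g_n\to g$. If $\gamma<c_\star(q)$, then also $\mu_n\to p$ and $\nu_n\to p$.*

*Proof.* Since $\hat m_n\in[-L,0]^V$, Lemma 1(d) gives $\nu_n(y)\ge\min\{2\mu_n(y),\varepsilon_0\}$ for a constant $\varepsilon_0>0$. As $\mu_n(y)\ge1/n$, we get $A_n(y)\to\infty$. By (M3), $N_n(y)/A_n(y)\to1$.

Eventually, then, $\nu_n(y)\ge\min\{A_n(y)/n,\varepsilon_0\}$, and so
$$\frac{A_{n+1}(y)}{n+1}\ge\min\Big\{\frac{A_n(y)}n,\varepsilon_0\Big\}.$$
This proves $\liminf\mu_n(y)>0$, and (M1) gives $\hat g_n\to g$. By continuity, at every limit point $(\mu,\pi)$ of $(\mu_n,\nu_n)$, both distributions are positive and $\pi$ minimizes $\mathcal L(\cdot\,;\mu,g)$.

Now let $\gamma<c_\star(q)$. Choose $z$ to maximize $\limsup_n\mu_n(z)/p(z)$, and put $b=\limsup_n\mu_n(z)$. Suppose that $b>p(z)$. Then there is $\eta\in(0,b)$ such that, for all large $n$,
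$$\mu_n(z)>b-\eta\quad\Longrightarrow\quad\nu_n(z)\le b-\eta.$$
Otherwise some limit point would have $\pi(z)\ge\mu(z)=b$ with $z$ maximizing $\mu/p$, contrary to Lemma 3.

Fix a large $n_0$. For $n>n_0$, let $j$ be the last time in $[n_0,n)$ with $\mu_j(z)\le b-\eta$, or $j=n_0$ if there is none. By (M1),
$$N_n(z)\le N_j(z)+1+\sum_{j<i<n}\nu_i(z)+O(\omega_n)\le n(b-\eta)+o(n).$$
This contradicts the definition of $b$. Hence $\limsup\mu_n\le p$ coordinatewise, so $\mu_n\to p$. By (2) and Lemma 2, $p$ is the unique minimizer at $(p,g)$. Thus $\nu_n\to p$. ∎

### A.3 Rates below the Threshold

**Lemma 5.** *Let $\gamma<c_\star(q)$ and $R_n=\sum_{i<n}\mathrm{KL}(\nu_i\|p)$. Almost surely:*

- *if $\gamma>-1$, then $R_n/\log n\to\sum_y(1-p(y))\dfrac{\sigma^2(y)+\gamma^2}{2(1-\gamma^2)}$;*
- *if $\gamma=-1$, then $R_n\le n^{o(1)}$;*
- *if $\gamma<-1$, then $R_n=\Theta\big(n^{(|\gamma|-1)/(|\gamma|+1)}\big)$.*

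*Proof.* Norms are in $L^2(p)$, and $Pf=f-\mathbb E_pf$. Define
$$d_n=\frac{\mu_n}p-1,\qquad s_n=\frac{\mu_n}p(\hat m_n-m),\qquad z_n=\frac{Ps_n-\gamma d_n}{1-\gamma},\qquad\theta=\frac{-\gamma}{1-\gamma}<1.$$
All three sequences tend to zero by Lemma 4. By (M1), $\|s_n\|=O(\omega_n/n)$. Note that $\theta<1/2$ exactly when $\gamma>-1$.

**Linearization.** With $\Delta=\log(\nu_n/p)$, Lemma 1(a) reads
$$(1+d_n)(\gamma+\Delta)-s_n=\lambda e^\Delta,\qquad\mathbb E_pe^\Delta=1.$$
At $(d,s,\Delta,\lambda)=(0,0,0,\gamma)$, the derivative in $(\Delta,\lambda)$ is $(\Delta,\lambda)\mapsto((1-\gamma)\Delta-\lambda,\ \mathbb E_p\Delta)$. It is invertible because $\gamma<1$. Our solutions converge to this point, so the implicit function theorem gives
$$\nu_n/p-1=z_n+O(\|d_n\|^2+\|s_n\|^2).\tag{4}$$

Let $\epsilon_{n+1}=\log Q(y_{n+1})-m(y_{n+1})$. Define the bounded martingale differences
$$\xi_{n+1}=\frac{\mathbf 1_{y_{n+1}}-\nu_n}p,\qquad\zeta_{n+1}=\frac{\epsilon_{n+1}(\mathbf 1_{y_{n+1}}/p-1)-\gamma\xi_{n+1}}{1-\gamma}.$$
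Then $(n+1)d_{n+1}=nd_n+(\nu_n/p-1)+\xi_{n+1}$. It follows that $Z_n=nz_n$ satisfies
$$Z_{n+1}=(1+\theta/n)Z_n+\zeta_{n+1}+r_n,\qquad\|r_n\|=O(\|d_n\|^2+\|s_n\|^2).\tag{5}$$
Since $\nu_n\to p$ and $\|\mathbf 1_y/p-1\|^2=1/p(y)-1$, the conditional mean of $\|\zeta_{n+1}\|^2$ tends to
$$\tau=\sum_y(1-p(y))\frac{\sigma^2(y)+\gamma^2}{(1-\gamma)^2}.$$

**A preliminary rate.** By (4) and (M1), $Y_n=nd_n-\sum_{i\le n}\xi_i$ satisfies
$$\|Y_{n+1}\|\le\Big(1+\frac{\theta+o(1)}n\Big)\|Y_n\|+O(\omega_n/n).\tag{6}$$
Induction gives $\|Y_n\|=O(n^b)$ for every $b>\max\{\theta,1/2\}$. Thus $\|d_n\|+\|s_n\|=O(n^{b-1})$. This settles the case $\gamma=-1$.

**Summing the errors.** Assume $\theta\ne1/2$. We claim that $(\|d_n\|+\|s_n\|)^3$ is $o(\|z_n\|^2)$ plus a summable sequence. For $\theta<1/2$, it is summable by the preliminary rate. For $\theta>1/2$, we have $\gamma\ne0$, so $\|d_n\|=O(\|z_n\|+\|s_n\|)$ and the claim follows.

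Put $E_n=\sum_{i<n}\|z_i\|^2$. By (4) and the claim, $R_n=(\frac12+o(1))E_n+O(1)$. Expanding (5), $W_n=\|Z_n\|^2/n$ satisfies
$$W_{n+1}-W_n=(2\theta-1+o(1))\|z_n\|^2+\frac{\|\zeta_{n+1}\|^2}{n+1}+2\frac{n+\theta}{n+1}\langle z_n,\zeta_{n+1}\rangle+O\big(\|r_n\|(\|z_n\|+1/n)\big).$$
The claim controls $\|r_n\|\|z_n\|$, and the preliminary rate makes $\|r_n\|/n$ summable. Summing over $n$ and applying (M2) gives
$$W_n+(1-2\theta+o(1))E_n=(\tau+o(1))\log n.\tag{7}$$

From now on, let $Y_n=Z_n-\sum_{i\le n}\zeta_i$.

**The case $\theta<1/2$.** By (5), this $Y_n$ also satisfies (6). Since $\omega_{n+1}/\omega_n\ge\sqrt{1+1/n}$, induction gives $\|Y_n\|=O(\omega_n)$. Hence $W_n=O(\log\log n)$, and (7) yields $E_n/\log n\to\tau/(1-2\theta)$. Substituting $1-2\theta=(1+\gamma)/(1-\gamma)$ gives the stated limit.

**The case $\theta>1/2$.** Here $\tau>0$, and (7) gives $W_n\ge\frac\tau2\log n$ eventually. So $\|Y_n\|/\omega_n\to\infty$. Using $\|r_n\|=O(\|z_n\|^2+\|s_n\|^2)$ in (5), we obtain
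$$\frac{\|Y_{n+1}\|}{\|Y_n\|}=1+\frac{\theta+\delta_n}n,\qquad\delta_n=O\Big(\frac{\omega_n}{\|Y_n\|}+\|z_n\|\Big)\to0.$$
It follows that $\|Y_n\|=n^{\theta+o(1)}$. Since $1/2<\theta<1$, the sequence $\delta_n$ then decays polynomially, and $\|Y_n\|=\Theta(n^\theta)$. Therefore $E_n=\Theta(n^{2\theta-1})$, where $2\theta-1=(|\gamma|-1)/(|\gamma|+1)$. ∎

### A.4 Linear Regret above the Threshold

**Lemma 6.** *Let $\Pi$ be a set of positive distributions containing some $\pi^\circ$ at which (2) is negative. Let $\hat\nu_n$ minimize the empirical squared loss over $\Pi$. Suppose the played distributions satisfy $|\log(\nu_n/\hat\nu_n)|\le\beta/\sqrt{\min_yN_n(y)}$ whenever all counts are positive, where $\beta^2=o(K)$. Then, for some $a>0$,*
$$\Pr\Big[\sum_{n<K}\mathrm{KL}(\nu_n\|p)\le aK\Big]\le e^{-\Omega(K^{1/3})}.$$
*This holds with or without the initial observations.*

*Proof.* By continuity, there is $\eta\in(0,q/2)$ such that $\mathcal L(\pi;\mu,\hat g)>\mathcal L(\pi^\circ;\mu,\hat g)$ whenever $\|\pi-p\|_1$, $\|\mu-p\|_1$ and $\|\hat g-g\|_1$ are all at most $\eta$. Put $a=\eta^2/64$.

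Consider the martingales $N_n(y)-\sum_{i<n}\nu_i(y)$ and $N_n(y)(\hat m_n(y)-m(y))$. By Azuma's inequality, they are at most $K^{2/3}$ in absolute value for all $y$ and $n\le K$, outside an event of the stated probability.

Suppose that these bounds hold and that the regret is at most $aK$. Pinsker's inequality and Cauchy–Schwarz give $\sum_{n<K}\|\nu_n-p\|_1\le\eta K/5$. For large $K$ and every $n\in[K/2,K)$, it follows that
$$\|\mu_n-p\|_1\le\eta,\qquad\min_yN_n(y)\ge Kq/4,\qquad\|\hat g_n-g\|_1\le\eta.$$
Thus $\|\hat\nu_n-p\|_1>\eta$ and $\|\nu_n-p\|_1>\eta/2$. Each such round costs at least $\eta^2/8$, so the regret exceeds $aK$. This is a contradiction. ∎

*Proof of Proposition 3.* Lemma 2 provides $\pi^\circ$, and we take $\Pi=\{p,\pi^\circ\}$. The algorithm of Li et al. fits $\hat r_n$ by least squares. Its confidence set contains $\hat r_n$, and every member satisfies $\sum_yN_n(y)(r(y)-\hat r_n(y))^2\le\beta^2$. It plays $\nu_n\propto\pi^{\rm ref}e^{r^+}$, where $r^+$ is the pointwise supremum over that set. Hence $0\le r^+-\hat r_n\le\beta/\sqrt{\min_yN_n(y)}$, and Lemma 6 applies. ∎

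### A.5 Proof of Theorem 1

A prefix occurs at most once per rollout. Observed at its successive visits, it therefore follows the one-prefix process above. Each query is visited $\Theta(K)$ times. By Lemma 4 and induction on length, so is every prefix.

For a fixed $x$, the accumulated divergence in its one-prefix process is
$$\sum_{k\le K}\mathbf 1\{x\text{ is visited in round }k\}\,\mathrm{KL}\big(\pi_k(\cdot|x)\|\pi^*(\cdot|x)\big).$$
The terms lie in $[0,L]$, and the sum of their conditional means is the contribution of $x$ to the regret. By (M3), the two sums are both bounded or asymptotically equal.

Parts 2 and 3 now follow from Lemma 5 by summing over the finitely many prefixes. Part 1 follows from Lemma 2, Lemma 6 with $\beta=0$, and the Borel–Cantelli lemma. The claims about $c_\star$ are in Lemma 2. ∎

### A.6 Proof of Theorem 2

If $c=0$, the teacher is deterministic and the regret is zero. Let $c>0$. By Lemma 4, $\hat c_n=-\log\sum_y\hat g_n(y)\to c$. For large $n$, Lemma 1 shows that $u_n=\log(\nu_n/\hat g_n)$ and $b_n=\nu_n-\hat g_n$ are positive. Also $\sum_yb_n(y)=1-e^{-\hat c_n}\le\hat c_n$.

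**Upper bound.** The inequality $ue^u\le(1+u)(e^u-1)$ and Lemma 1(c) give
$$\mathrm{KL}(\nu_n\|e^{\hat c_n}\hat g_n)=\sum_y\nu_nu_n-\hat c_n\le\sum_yb_nu_n\le\hat c_n\sum_y\frac{b_n(y)}{\sqrt{\mu_n(y)}}.$$
The left side differs from $\mathrm{KL}(\nu_n\|p)$ by $o(1)$.

Start all sums at a large $n_0$, and let $B_n=\sum_{i\le n}b_i$. Then $B_n(y)\le A_{n+1}(y)=(1+o(1))N_n(y)$ and $\sum_{n\le K}b_n(y)/\sqrt{B_n(y)}\le2\sqrt{B_K(y)}$. Hence
$$\mathrm{Regret}(K)\le2c\sqrt K\sum_y\sqrt{B_K(y)}+o(K).$$
Cauchy–Schwarz and $\sum_yB_K(y)\le(c+o(1))K$ finish the bound.

**Lower bound.** Put $M=V-2$, $\Lambda=\sqrt{cM}/10$ and $\varepsilon=Me^{-\Lambda}$. For large $C$, the hypothesis forces $V$ to be large, $c\ge1/V$ and $\Lambda\ge6\log V$. In particular, $\varepsilon\le V^{-5}\le c/100$.

Both teachers give probability $e^{-\Lambda}$ to each of $M$ tail tokens. On the two head tokens, they give $(1-\varepsilon)(t,1-t)$ and $(1-\varepsilon)(1-t,t)$ respectively. Choose $t$ so that $2(1-\varepsilon)\sqrt{t(1-t)}+\varepsilon=e^{-c}$. The gap is then $c$, and each head token has $g(y)>0.17$.

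Since $\nu_n\ge\hat g_n$ eventually, we have $\mu_n\ge g-o(1)$. The tail therefore has buffer mass at most $1-e^{-c}+\varepsilon+o(1)\le1.01c+o(1)$.

Consider the policy that equals $\hat g_n$ except on the least sampled tail token, which receives all the missing mass. Its loss is at most $(1.01c+o(1))\Lambda^2/M$. The loss of $\nu_n$ is no larger, so eventually
$$\sum_{\rm head}\hat g_nu_n^2\le0.0102\,c^2.$$
Thus $u_n\le1/4$ on the head, where $e^{u_n}-1\le1.14u_n$. Cauchy–Schwarz gives $\sum_{\rm head}b_n\le0.12c$. The student's tail mass is therefore eventually
$$s\ge1-e^{-c}-0.12c-o(1)\ge c/2.$$

Finally, $p(\mathrm{tail})\le eVe^{-\Lambda}$. Data processing and $(1-s)\log(1-s)\ge-s$ give
$$\mathrm{KL}(\nu_n\|p)\ge s\log\frac{s}{e\,p(\mathrm{tail})}\ge\frac c2(\Lambda-3\log V)\ge\frac{c\Lambda}4\ge\frac{c^{3/2}\sqrt V}{50}.\qquad∎$$

### A.7 Proof of Theorem 3

Centered data do not reveal the mean of a log-ratio under the sampling distribution. The next lemma shows that normalization and optimism together control that mean.

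**Lemma 7 (Centered one-step bound).** *Let $\mathcal C\ni p$ be a finite set of positive distributions such that $d_\pi=\log(\pi/p)\le2B$ for all $\pi\in\mathcal C$. Let $S=\sum_y\max_{\pi\in\mathcal C}\pi(y)$ and $\nu=S^{-1}\max_{\pi\in\mathcal C}\pi$. Put $w(y)=\max_{\pi\in\mathcal C}|d_\pi(y)-\mathbb E_\nu d_\pi|$. Then*
$$\mathrm{KL}(\nu\|p)\le\max\{4,8B\}\,\mathbb E_\nu w^2.$$

*Proof.* Let $h=\max_\pi d_\pi\in[0,2B]$, so that $\nu=pe^h/S$ with $S\ge1$. The divergence is at most $2B$, which settles the case $\mathbb E_\nu w^2\ge1/4$. Assume $\mathbb E_\nu w^2<1/4$. We have
$$\mathrm{KL}(\nu\|p)=\mathbb E_\nu h+\log\mathbb E_\nu e^{-h}\le\mathbb E_\nu[h+e^{-h}-1]\le\tfrac12\mathbb E_\nu h^2.$$

Let $\pi^\circ$ maximize $\mathbb E_\nu d_\pi$, with value $a\ge0$. Then $h\le a+w\le d_{\pi^\circ}+2w$, so $S\nu e^{-2w}\le\pi^\circ$. Summing over tokens and applying Jensen's inequality gives $S\le e^{2\mathbb E_\nu w}\le e$.

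Since $\mathbb E_pd_{\pi^\circ}\le0$, we have $a\le\mathbb E_p[a-d_{\pi^\circ}]\le\mathbb E_pw$. As $p\le S\nu$, this gives $a^2\le e\,\mathbb E_\nu w^2$. Therefore $\frac12\mathbb E_\nu h^2\le a^2+\mathbb E_\nu w^2\le4\mathbb E_\nu w^2$. ∎

**Confidence.** Fix $\pi\in\Pi$ and put $D_j=f_\pi(j)-f_{\pi^*}(j)$. Before $y_j$ is drawn, $D_j$ has conditional mean zero, and $|D_j|\le4B$. Moreover,
$$o_j-f_{\pi^*}(j)=b_j+\epsilon_j,\qquad b_j=\mathbb E_{\nu_j}r_{\pi^*}-c_j.$$
Here $b_j$ is determined before $y_j$ is drawn, and $|b_j|\le G$.

Let $\eta=1/(36G^2)$ and $X_j=\eta(2D_jb_j-D_j^2/4)$. Then $|X_j|\le3G\eta|D_j|\le1$. We first integrate over $\epsilon_j$, using $2\eta^2\sigma^2\le\eta/4$, and then over $y_j$. Conditionally on the history, this gives
$$\mathbb E\,e^{\eta[2D_j(b_j+\epsilon_j)-D_j^2/2]}\le\mathbb E\,e^{X_j}\le1+(9G^2\eta^2-\eta/4)\,\mathbb ED_j^2=1.$$
By Ville's inequality and a union bound, with probability at least $1-1/(2KT)$,
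$$\sum_j\big[2D_j(b_j+\epsilon_j)-D_j^2/2\big]\le\beta^2/2$$
for all $\pi$ and after every round. For $\pi=\hat\pi_k$, least-squares optimality gives $\sum_jD_j^2\le2\sum_jD_j(b_j+\epsilon_j)$. Hence $\sum_jD_j^2\le\beta^2$, which means $\pi^*\in\mathcal C_k$.

**Regret.** Suppose $\pi^*\in\mathcal C_{k-1}$, an event determined before round $k$. Every $\pi\in\mathcal C_{k-1}$ is then within squared distance $4\beta^2$ of $\pi^*$ on past records. At each record $j$ of round $k$, the function $w$ of Lemma 7 therefore satisfies
$$w(y_j)^2\le\min\{16B^2,(1+4\beta^2)U_j^2\}\le5\beta^2\min\{1,U_j^2\}.$$
By Lemma 7, such rounds contribute at most $40G\beta^2\bar d_E$ in expectation. Any round costs at most $2BT$, so the remaining rounds contribute at most $B$ in expectation. ∎

### A.8 The Huber Penalty and the Entropy Bonus

Take one prefix and $\kappa=0$. The Huber penalty of Li et al. is at most the square, and equals it on $[-5,5]$. Suppose $|\log(p/Q)|\le4$ almost surely. The empirical Huber loss then equals the squared loss near $p$ and is no larger at $\pi^\circ$. Lemma 6 therefore holds for it with the same proof.

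With an entropy bonus of weight $\alpha>0$, the population objective is $\mathcal L(\pi;\mu,g)+\alpha\sum_y\pi(y)\log\pi(y)$. The only positive policy that is stationary for its own buffer is $p_\alpha\propto p^{2/(2+\alpha)}$. At $\pi=\mu=p_\alpha$, the Hessian in $\pi$ is diagonal with entries $(2+\alpha-2u(y))/p_\alpha(y)$, where
$$u(y)=\log\frac{p_\alpha(y)}{g(y)}\ge c+\frac{\alpha}{2+\alpha}\log\frac1{Vp(y)}.$$
If two tokens have $p(y)<V^{-1}e^{-(2+\alpha)^2/(2\alpha)}$, then two entries are negative, and moving mass between these tokens lowers the objective. In that case $p_\alpha$ is not a local minimizer for its own buffer, even when $c=0$.
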